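# A Chord Argument for Prudence in Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the prudent demand theorem of Chen and Xu. The theorem compares a risk-neutral demand facing three future prices with the same nonnegative mean: a certain price, a right-skewed two-point price, and a more skewed one. We show that its value inequality follows from concavity in the price, whatever the cost functions. We then prove that skewness strictly raises every earlier action and state. This second part uses the setting of the original proof: quadratic action cost, symmetric superquadratic state cost, a positive discount factor, zero initial state and earlier prices, and no value after the event. Both parts follow from the position of a function relative to one chord. An example shows that the second part can fail with a general post-event value.

## 1 Introduction

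A flexible load that expects a possible price spike can prepare for it, for instance by charging a battery. Chen and Xu [2024] explain such preparation without a risk-averse objective. Their main result, Theorem 2, orders the expected future costs under increasingly skewed two-point prices. It also concludes that a demand with superquadratic state cost stores more in advance as the skewness grows.

Their proof runs through four lemmas. It expands the optimality conditions by scenario, studies an inverse function, treats two cases of a Jensen-type inequality, and differentiates the marginal value with respect to the spike price. This raises the question: *how much of that analysis does prudence require?*

### 1.1 Summary of contributions and implications

Draw the chord of a function through the two possible prices of the less skewed distribution. The chord has the same expectation under all three distributions, so each comparison reduces to one sign. This observation lets us contribute by:

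- **Proving the value inequality without optimality conditions.** The optimal cost is concave in the price, which fixes both signs.
- **Proving prudence and skewness aversion together.** In the setting of the original proof, the same chord argument applied to the marginal value gives both effects. No derivative with respect to the price distribution is needed.
- **Reaching all earlier stages by one induction.** In that setting, the comparisons are strict at every stage before the event.

The argument also covers a zero mean price, where an inequality used in the original proof fails.

Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 gives two examples and Section 6 concludes. The complete proof of the theorem is Appendix A.

## 2 Background and literature review

### 2.1 Price variability and prudence

A price taker benefits from variable prices because optimal profit is convex in the price [Oi, 1961]. Our proof of the value inequality is that classical argument. The effect of risk on decisions depends instead on the curvature of a marginal value. It is usually found by evaluating one problem's first-order condition at another problem's optimum [Leland, 1968; Rothschild and Stiglitz, 1971; Kimball, 1990], and we do the same.

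The closest work is Chen and Xu [2024], whose proof is the only earlier one we know. The model and the theorem are theirs. So is the idea of reading curvature from an inverse function: our Lemma 2 is a variant of their Lemma 4, proved here in full.

### 2.2 Chord inequalities

Comparing expectations through a chord is standard for convex functions [Madansky, 1959; Karlin and Novikoff, 1963]. The marginal value here is convex on only a half-line and is antisymmetric about its endpoint. Hussain et al. [2008] study Jensen's inequality for such functions. The step specific to our problem is to show that optimality places the center of symmetry to the left of the chord's midpoint. Our proofs invoke no result from these papers.

## 3 Model and Preliminaries

At stage $\tau\in\{1,\dots,T\}$, the demand sees a price $\lambda_\tau$, takes an action $p_\tau$, and moves to the state $x_\tau=Ax_{\tau-1}+p_\tau$, where $A$ is the discount factor. It pays $\lambda_\tau p_\tau+G_\tau(p_\tau)+C_\tau(x_\tau)$. Given an end value $V_T$, the dynamic program is

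$$
\begin{aligned}
Q_{\tau-1}(x\mid\lambda)&=\min_p\ \big\{\lambda p+G_\tau(p)+C_\tau(Ax+p)+V_\tau(Ax+p)\big\},\\
V_{\tau-1}(x)&=\mathbb E\,[Q_{\tau-1}(x\mid\lambda_\tau)].
\end{aligned}\tag{1}
$$

These values are taken to be finite. The event occurs at stage $t+1\le T$. Throughout, $x_0=0$ and $\lambda_1=\dots=\lambda_t=0$.

**Definition 1.** *Event prices.* The price $\lambda_{t+1}$ follows one of three distributions with a common mean $\mu\ge0$:

- $M$ is the point mass at $\mu$.
- $\Lambda$ gives $\pi$ with probability $w$, and $-\gamma$ otherwise.
- $\Gamma$ gives $\pi'$ with probability $w'$, and $-\gamma$ otherwise.

Here $w,w'\in[0,\tfrac12]$ and $-\mu<\gamma<\pi<\pi'$. Since $0<\mu+\gamma=w(\pi+\gamma)=w'(\pi'+\gamma)$, we have

$$
w,w'>0,\qquad -\gamma<\mu<\pi<\pi'. \tag{2}
$$

We write $V^D_\tau$, $p^D_\tau$ and $x^D_\tau$ for the value function, optimal action and optimal state under $D\in\{M,\Lambda,\Gamma\}$. The functions $V_{t+1}$ and $Q_t$ do not depend on $D$.

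**Definition 2.** *Quadratic action cost and symmetric superquadratic state cost.* The action cost is $G_\tau(p)=ap^2/2$ with $a>0$. The state cost $C_\tau$ is even, convex and differentiable on an interval $(-b_\tau,b_\tau)$, with $C_\tau(0)=0$ and $C_\tau'''>0$ on $(0,b_\tau)$. Either $b_\tau=\infty$, or $C_\tau$ is a barrier that tends to $+\infty$ at $\pm b_\tau$ and equals $+\infty$ outside the interval.

Call a function *admissible* if it is an odd increasing bijection from some $(-b,b)$ onto $\mathbb R$ and is strictly convex on $[0,b)$. Under Definition 2, each $c_\tau=C_\tau'$ is admissible.

## 4 Prudent demand models

**Theorem 1.** *Prudent demand.* Consider the model (1) with the prices of Definition 1.

**(a)** For any cost functions, any $A$, any $V_{t+1}$ and every state $x$,

$$
V^\Gamma_\tau(x)\le V^\Lambda_\tau(x)\le V^M_\tau(x),\qquad 0\le\tau\le t. \tag{3}
$$

**(b)** Suppose that the costs follow Definition 2, $A>0$ and $V_{t+1}=0$. Then for $1\le\tau\le t$,

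$$
p^\Gamma_\tau>p^\Lambda_\tau>p^M_\tau\ge0,\qquad x^\Gamma_\tau>x^\Lambda_\tau>x^M_\tau\ge0, \tag{4}
$$

$$
V^\Gamma_\tau(x^\Gamma_\tau)<V^\Lambda_\tau(x^\Lambda_\tau)<V^M_\tau(x^M_\tau). \tag{5}
$$

*Sketch of the proof.* The concave function $Q_t(x\mid\cdot)$ lies above its chord at $\mu$ and below it at $\pi'$, which gives (a). For (b), we use the marginal value at the state $x^\Lambda_t$ and obtain the opposite ordering of expectations. The optimality conditions pass this ordering to all earlier actions and states. Appendix A gives the details. ∎

**Remark 1.** *Relation to the original statement.* At $\tau=t$, inequality (3) reads

$$
\mathbb E_\Gamma[Q_t(x\mid\lambda)]\le\mathbb E_\Lambda[Q_t(x\mid\lambda)]\le Q_t(x\mid\mu),
$$

which is inequality (5e) of Chen and Xu. For $\tau<t$ the next price is zero, and their three terms are the costs-to-go under the three event distributions. Their notation allows either a common state or each problem's own optimal state. Inequalities (3) and (5) cover both readings, and (4) gives the behavioral conclusions they draw from the theorem.

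The assumptions of (b) are those of their proof, which uses symmetry in its Lemma 4 and sets $V_{t+1}=0$ at the outset. If $A=0$, the stages decouple and all pre-event actions vanish, so the weak forms of (4) and (5) still hold.

Their Corollary 2 asserts strict inequalities for stages close enough to the event. No such cutoff is needed, and the horizon may continue past the event.

**Corollary 1.** *Strict conditions and longer horizons.* Under the assumptions of Theorem 1(b), both inequalities in (3) are strict. This conclusion and Theorem 1(b) remain true if the assumption $V_{t+1}=0$ is replaced by $V_T=0$ and $\lambda_{t+2}=\dots=\lambda_T=0$.

*Proof.* See Appendix B. ∎

## 5 Case Study

Both examples use the costs of Definition 2 and $A>0$. Neither is needed for the proofs.

### 5.1 A price with zero mean

Take $V_{t+1}=0$, $\mu=0$ and $\gamma=1<\pi$, as in the first illustration of Chen and Xu. The proof of their Lemma 6 uses the bound $aAx^\Lambda_t<\mu$. This fails here, since $x_t^\Lambda>0$ by (4). Appendix A uses the midpoint bound $aAx^\Lambda_t<(\pi-\gamma)/2$, which holds for every $\mu\ge0$.

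### 5.2 A post-event value that reverses prudence

Take $T=t+1$ and $V_{t+1}(x)=-\theta x$ with $\theta>\pi'$, so that leftover energy has a high resale value. This replaces $Q_t(x\mid\lambda)$ by $Q_t(x\mid\lambda-\theta)-\theta Ax$. In the notation of Appendix A, Lemma 3 then holds with $\theta+\psi(s-\theta)$ in place of $\psi(s)$.

The definition of $\psi$ gives $\psi(s)>s$ for $s<0$. Hence $F_D(0)<-A\mu\le0$, and all three optimal paths are positive. The function $f(\lambda)=\theta+\psi(\lambda-\theta-aAx_t^\Lambda)$ is therefore strictly concave for $\lambda\le\pi'$. Lemma 1 gives $\mathbb E_\Gamma f<\mathbb E_\Lambda f<f(\mu)$, and Lemma 3 gives

$$
0<x^\Gamma_\tau<x^\Lambda_\tau<x^M_\tau,\qquad 1\le\tau\le t.
$$

Thus (4) requires some restriction on the post-event value, although (3) does not.

## 6 Discussion and Conclusion

The prudent demand theorem combines two effects. Expected cost falls under the more skewed price because the demand acts after seeing the price, and this needs no third derivative. Early consumption rises, under the assumptions of Theorem 1(b), because the marginal value is convex over enough of the price range. One chord detects both effects. Applications to storage should check the post-event value, since it can reverse the second.

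## Appendix A. Proof of Theorem 1

*Overview of the proof.* Lemma 1 suffices for part (a). For part (b), Lemma 2 identifies the marginal value and Lemma 3 orders the candidate solutions. We then apply Lemma 1 again.

**Lemma 1.** *Chord identity.* Given $f:\mathbb R\to\mathbb R$, let $L$ be the affine function that agrees with $f$ at $-\gamma$ and $\pi$, and put $r=f-L$. Then

$$
f(\mu)-\mathbb E_\Lambda f=r(\mu),\qquad \mathbb E_\Gamma f-\mathbb E_\Lambda f=w'\,r(\pi').
$$

*Proof.* The function $L$ has expectation $L(\mu)$ under all three distributions, and $r(-\gamma)=r(\pi)=0$. ∎

*Proof of Theorem 1(a).* The function $f=Q_t(x\mid\cdot)$ is a minimum of affine functions, so it is concave. By (2), $r(\mu)\ge0\ge r(\pi')$, and Lemma 1 gives (3) at $\tau=t$. The map $V_\tau\mapsto V_{\tau-1}$ in (1) preserves pointwise inequalities, so (3) holds at all earlier stages. ∎

From now on, adopt the assumptions of (b). Put $H=C_{t+1}+V_{t+1}$ and $h=H'$. We use $V_{t+1}=0$ only to know that $h$ is admissible.

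**Lemma 2.** *Marginal value.* Let $\psi$ be the inverse of $\nu\mapsto\nu+ah^{-1}(\nu)$. Then $\psi$ is odd and strictly increasing on $\mathbb R$, it is strictly convex on $[0,\infty)$, and

$$
\partial_xQ_t(x\mid\lambda)=-A\,\psi(\lambda-aAx).
$$

*Proof.* The map $\nu\mapsto\nu+ah^{-1}(\nu)$ is an odd increasing bijection of $\mathbb R$ and is strictly concave on $[0,\infty)$. This gives the properties of $\psi$. Next,

$$
Q_t(x\mid\lambda)=\min_y\ \big\{\lambda(y-Ax)+\tfrac a2(y-Ax)^2+H(y)\big\}.
$$

Put $\nu=\psi(\lambda-aAx)$ and $y=-h^{-1}(\nu)$. Then $\lambda+a(y-Ax)=\nu=-h(y)$, so $y$ is the unique minimizer.

The objective is jointly convex in $(x,y)$, so $Q_t(\cdot\mid\lambda)$ is convex. Freezing $y$ gives a quadratic that touches it from above at $x$. The two therefore have the same derivative there, namely $-A\nu$. ∎

The optimal pre-event decisions minimize $\sum_{\tau\le t}[\frac a2p_\tau^2+C_\tau(x_\tau)]+V_t^D(x_t)$. This function of the actions is strongly convex, lower semicontinuous, and differentiable on its open domain. It thus has a unique minimizer, at which the derivatives in $x_1,\dots,x_t$ vanish:

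$$
aA\,p_{\tau+1}=ap_\tau+c_\tau(x_\tau),\qquad 1\le\tau<t, \tag{6}
$$

$$
F_D:=ap_t+c_t(x_t)-A\,\mathbb E_D[\psi(\lambda-aAx_t)]=0. \tag{7}
$$

Call $P=(p_\tau,x_\tau)_{\tau=1}^t$ a *path* if it satisfies (6) and the state equation with $x_0=0$. The three optimal solutions $P^D$ are paths, and so is $0$. We regard $F_D$ as a function on paths, and write $P>\tilde P$ for strict inequality in every coordinate.

**Lemma 3.** *Ordering of paths.* Any two distinct paths satisfy $P>\tilde P$ or $\tilde P>P$, and $F_D$ is strictly increasing in this order.

*Proof.* A path is determined by $p_1=x_1$. If $p_\tau>\tilde p_\tau$ and $x_\tau>\tilde x_\tau$, then (6) gives $p_{\tau+1}>\tilde p_{\tau+1}$, and the state equation gives $x_{\tau+1}>\tilde x_{\tau+1}$. The claim about $F_D$ holds because $c_t$ and $\psi$ are increasing. ∎

*Proof of Theorem 1(b).* Put

$$
z=aAx_t^\Lambda,\qquad f(\lambda)=\psi(\lambda-z),\qquad u=z+\gamma,\qquad v=\pi-z,
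$$

so that $u+v=\pi+\gamma>0$. If $z>0$, then $P^\Lambda>0$ by Lemma 3. Hence (7) gives

$$
z>0\ \Longrightarrow\ \mathbb E_\Lambda f>0. \tag{8}
$$

*Step 1: $z$ lies left of the chord's midpoint, that is, $u<v$.* Otherwise $u>0$ and $z\ge(\pi-\gamma)/2>0$. Since $w\le\frac12$,

$$
\mathbb E_\Lambda f=w\psi(v)-(1-w)\psi(u)\le(2w-1)\psi(u)\le0,
$$

which contradicts (8). Thus $u<v$, and in particular $v>0$.

*Step 2: the two signs.* Let $r$ be as in Lemma 1, and put $k=\max\{z,-\gamma\}<\pi$. If $k=-\gamma$, then $r(k)=0$. Otherwise $k=z$ and $0<u<v$, so

$$
r(k)=-L(z)=\frac{uv}{u+v}\left(\frac{\psi(u)}u-\frac{\psi(v)}v\right)<0,
$$

because $\psi$ is strictly convex on $[0,\infty)$ and $\psi(0)=0$. In either case, $r$ is strictly convex on $[k,\infty)$ and $r(k)\le0=r(\pi)$. Therefore $r<0$ on $(k,\pi)$, and $r(\pi')>0$.

If $\mu\ge z$, then by (2) either $\mu\in(k,\pi)$ or $\mu=k>-\gamma$, so $r(\mu)<0$. If $\mu<z$, then $z>0$, and (8) gives $f(\mu)<0<\mathbb E_\Lambda f$ directly. Together with Lemma 1, this proves

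$$
f(\mu)<\mathbb E_\Lambda f<\mathbb E_\Gamma f. \tag{9}
$$

*Step 3: conclusion.* By (7) and (9), $F_\Gamma(P^\Lambda)<0<F_M(P^\Lambda)$. Also $F_M(0)=-A\psi(\mu)\le0$. Since $F_D(P^D)=0$, Lemma 3 gives $P^\Gamma>P^\Lambda>P^M\ge0$, which is (4). Finally, (1) gives

$$
V^D_\tau(x^D_\tau)=V_0^D(0)-\sum_{s=1}^{\tau}\Big[\tfrac a2(p_s^D)^2+C_s(x_s^D)\Big].
$$

As $D$ runs through $M,\Lambda,\Gamma$, the first term does not increase, by (a), and the sum strictly increases, by (4). This proves (5). ∎

## Appendix B. Proof of Corollary 1

*Strictness.* For fixed $x$, the unique minimizer $y$ in Lemma 2 is strictly decreasing in $\lambda$. The minimizer for a price strictly between two others is thus strictly suboptimal at both, so $Q_t(x\mid\cdot)$ is strictly concave. Lemma 1 makes (3) strict at $\tau=t$. Strictness passes to earlier stages because the minima in (1) are attained.

*Longer horizons.* It suffices to show that $h_s=(C_s+V_s)'$ is admissible for $s=t+1$. It is admissible for $s=T$, because $V_T=0$. Suppose it is admissible for some $s\ge t+2$, and let $\psi_s$ be the corresponding function from Lemma 2. That lemma, applied at stage $s$ with zero price, gives

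$$
h_{s-1}(x)=c_{s-1}(x)+A\,\psi_s(aAx).
$$

The second term is continuous, odd and increasing on $\mathbb R$, and convex on $[0,\infty)$. Hence $h_{s-1}$ is admissible, and backward induction finishes the proof. ∎
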